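\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}

\title{A short proof of the honesty and adaptivity of\\
Gaussian process credible sets in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sniekers and van der Vaart proved that a Gaussian process prior, scaled by
marginal likelihood, unbiased risk estimation or a hyperprior, yields credible
sets that cover polished tail regression functions and have adaptive diameter.
We give a short, self-contained proof. The three methods reduce to two
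inequalities for a score function, valid on an event that does not depend on
the regression function. The proof uses no chaining, no oracle inequality and no
concentration theorem for the posterior of the scale. When the prior eigenvalues
decay at the slowest permitted rate, the original diameter bound lacks a factor
$\sqrt{\log n}$. We prove the corrected bound and show that it is sharp.
\end{abstract}

\section{Introduction and main result}

Let $f$ be an unknown real function on a set $\mathcal X$, measured with noise
at known points $x_{1,n},\ldots,x_{n,n}$. With
$\vec f_n=(f(x_{1,n}),\ldots,f(x_{n,n}))^T$, the data are
\begin{equation}\label{eq:model}
\vec Y_n=\vec f_n+\vec\e_n,\qquad \vec\e_n\sim\mathcal N_n(0,I).
\end{equation}
The prior on $f$ is the law of $\sqrt c\,W$, where $W$ is a centred Gaussian
process with covariance matrix $U_n$ at the design points. Put
$\Sigma_c=I+cU_n$. For fixed $c$ the posterior distribution of $\vec f_n$ is
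normal, with mean $\hat f_c=(I-\Sigma_c^{-1})\vec Y_n$ and covariance matrix
$I-\Sigma_c^{-1}$. Throughout, the eigenvalues of $U_n$ are assumed to satisfy
\begin{equation}\label{eq:eigen}
\underline\delta\, n j^{-m}\le\lambda_j\le\overline\delta\, nj^{-m},
\qquad j=1,\ldots,n,
\end{equation}
for fixed $m\ge1$ and $0<\underline\delta\le\overline\delta<\infty$.

Sniekers and van der Vaart \cite{SV} study three ways of letting the data choose
$c$ from the interval $I_n=[\log n/n,\,n^{m-1}]$. The \emph{likelihood-based}
and \emph{risk-based empirical Bayes} methods take a minimizer $\hat c_n$ over
$I_n$ of, respectively,
\begin{align*}
\Lambda_1(c)&=\log\det\Sigma_c+\vec Y_n^T\Sigma_c^{-1}\vec Y_n,\\
\Lambda_2(c)&=\tr\bigl((I-\Sigma_c^{-1})^2\bigr)-\tr(\Sigma_c^{-2})
+\vec Y_n^T\Sigma_c^{-2}\vec Y_n.
\end{align*}
The \emph{hierarchical Bayes} method gives $c$ the prior density
$\pi(c)\propto c^{-1-\kappa}e^{-\beta/c}$ on $I_n$, for fixed $\kappa,\beta>0$.
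It uses the posterior quantiles $\hat c_{1,n}<\hat c_{2,n}$ of $c$ at fixed
levels $0<q_1<q_2<1$.

For $\eta\in(0,1)$ let $r_n(c,\eta)$ be the $\eta$-quantile of the Euclidean
norm $\|\vec f_n-\hat f_c\|$ under the posterior given $c$. For an inflation
factor $M>0$ set
\[
B(c)=\bigl\{f:\|\vec f_n-\hat f_c\|<Mr_n(c,\eta)\bigr\}.
\]
The empirical and hierarchical Bayes \emph{credible sets} are
\begin{equation}\label{eq:sets}
\hat C_{n,\eta,M}=B(\hat c_n)\qquad\text{and}\qquad
\hat C_{n,\eta,M}=\bigcup_{\hat c_{1,n}<c<\hat c_{2,n}}B(c).
\end{equation}

A confidence set cannot both cover uniformly and adapt its size over a wide
range of smoothness classes \cite{CL,RV}, so some functions have to be excluded.
This can be done by self-similarity \cite{GN,Bull} or by the weaker polished
tail condition of \cite{SVZ15}, of which \cite{SV} uses a discrete version. Let
$f_1,\ldots,f_n$ be the coordinates of $\vec f_n$ in an orthonormal eigenbasis
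of $U_n$ corresponding to $\lambda_1,\ldots,\lambda_n$.

\begin{dfn}[Polished tail class]
Fix $L,\rho,i_0\ge1$ and $d>0$. The class $\F_n$ consists of all $f$ with
$\sum_{j=1}^nf_j^2\le dn$ and
\begin{equation}\label{eq:pt}
\sum_{j=i}^nf_j^2\le L\sum_{i\le j\le\rho i\wedge n}f_j^2
\qquad\text{for all integers } i\in[i_0,n].
\end{equation}
\end{dfn}

The notation of \cite{SV} displays only $L$. The constants $\rho$ and $i_0$ must
be held fixed as well, since \eqref{eq:pt} is void if either equals $n$.
Smoothness is expressed by
\[
\|f\|_{n,\alpha}^2=\frac1n\sum_{j=1}^nj^{2\alpha}f_j^2,\qquad
\|f\|_{n,\alpha,\infty}^2=\frac1n\max_{1\le j\le n}j^{1+2\alpha}f_j^2,
\]
and diameters refer to $\|f\|_{n,0}=\|\vec f_n\|/\sqrt n$. Let $\tau_n=1$ if
$m>1$ and $\tau_n=\log n$ if $m=1$.

\begin{thm}\label{thm:main}
Under \eqref{eq:eigen} the following hold for each of the three methods.
\begin{enumerate}
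\item[(i)] There is a constant
$M_0=M_0(m,\underline\delta,\overline\delta,L,\rho,d)$ such that, for all
$M\ge M_0$ and $\eta\in(0,1)$,
\[
\inf_{f\in\F_n}P_f\bigl(f\in\hat C_{n,\eta,M}\bigr)\to1.
\]
\item[(ii)] Let $0<\alpha<m/2$, or $0<\alpha<m$ for the risk-based method. For
all $M,R>0$ and $\eta\in(0,1)$ there is a constant $K$ such that
\[
P_f\Bigl(\operatorname{diam}\hat C_{n,\eta,M}\le
K\sqrt{\tau_n}\;n^{-\alpha/(1+2\alpha)}\Bigr)\to1,
\]
uniformly over all $f$ with
$\|f\|_{n,\alpha}\wedge\|f\|_{n,\alpha,\infty}\le R$.
\end{enumerate}
\end{thm}

This is the main result, Theorem~3, of \cite{SV}, with two differences. (All
references to statements in \cite{SV} are to the arXiv version.) First, $d$ is
arbitrary here, whereas there it is small. Second, \cite{SV} states (ii) without
$\tau_n$, also for $m=1$. In that boundary case the statement is false:
Proposition~\ref{prop:m1} shows that the factor $\sqrt{\log n}$ cannot be
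improved.

The proof in \cite{SV}, see also \cite[Chapter~2]{Thesis}, is the only earlier
proof of the theorem known to us. It controls five stochastic processes by
chaining and shows that $\hat c_n$ nearly minimizes a deterministic criterion.
For the risk-based method this is an oracle inequality in the tradition of
\cite{Li,Kneip}. The near-minimizers are then located through ``good bias'' and
``good variance'' conditions, and a further theorem shows that the posterior of
$c$ concentrates on a similar set. The general theory for sieve priors in
\cite{RS} likewise starts by localizing the hyperparameter.

We use the first-order condition for $\hat c_n$ instead. Studying the derivative
of the marginal likelihood is an idea from \cite{SVZ13,KSVZ,SVZ15}, where it
traps the estimator between deterministic bounds that depend on $f$. See also
\cite{SK,HS} for spline and squared exponential priors. Three observations make
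the present argument short.
\begin{itemize}
\item The scale need not be located first. At any $c$, one sign of the
derivative implies that $B(c)$ covers a polished tail $f$, and the other sign
implies that $B(c)$ is small if $f$ is smooth.
\item The cross term between signal and noise need not be negligible, and the
Cauchy--Schwarz inequality is enough for it. The remaining random term is free
of $f$ and is handled by computing a variance.
\item The hierarchical method has a first-order condition too. Every set of
fixed posterior mass contains a point at which doubling $c$ raises the posterior
density by at most a constant factor, and likewise for halving.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:eb} derives the two score inequalities and proves
Theorem~\ref{thm:main} for the empirical Bayes methods. Section~\ref{sec:hb}
treats the hierarchical method. Section~\ref{sec:m1} gives the lower bound for
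$m=1$, and Section~\ref{sec:disc} comments on the scope of the argument. Two
elementary lemmas are proved in Section~\ref{sec:tech}.

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on
$n$, $c$, $f$ or the data, and $a\asymp b$ if also $b\lesssim a$. All statements
are for $n$ beyond a threshold that is likewise free of $c$, $f$ and the data.
Sums over $j$ are restricted to $1\le j\le n$, and $x^-=\max(-x,0)$.

In the eigenbasis, \eqref{eq:model} reads $Y_j=f_j+Z_j$ with independent
standard normal $Z_j$. Define the following functions of $c$, whose argument is
usually omitted:
\[
w_j=\frac{c\lambda_j}{1+c\lambda_j},\qquad v_j=1-w_j,\qquad
N=(cn)^{1/m},\qquad b=\Bigl(\sum_jv_j^2f_j^2\Bigr)^{1/2}.
\]
Given $c$, the posterior makes the coordinates independent and
$\mathcal N(w_jY_j,w_j)$-distributed. Thus $b$ is the norm of the bias of
$\hat f_c$. The number $N$ is an effective dimension. It ranges over
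$[(\log n)^{1/m},n]$ as $c$ ranges over $I_n$, and by \eqref{eq:eigen}
\begin{equation}\label{eq:wv}
w_j\asymp1\wedge(N/j)^m,\qquad v_j\asymp1\wedge(j/N)^m.
\end{equation}
Finally, $\nu_n=n^{1/(1+2\alpha)}$, so that the rate in
Theorem~\ref{thm:main}(ii) is $\sqrt{\tau_n\nu_n/n}$.

\section{Empirical Bayes}\label{sec:eb}

In coordinates the criteria are
\[
\Lambda_1=\sum_j\bigl(v_jY_j^2-\log v_j\bigr),\qquad
\Lambda_2=\sum_j\bigl(v_j^2Y_j^2+1-2v_j\bigr).
\]
Note that $cv_j'=-w_jv_j$ and $v_j(2c)=v_j(c)/(1+w_j(c))$. Hence each quantity
in the first column of the table below is a \emph{score} of the form
\[
S(c)=\sum_j\bigl[g(w_j)Y_j^2-h(w_j)\bigr].
\]
The third will be used in Section~\ref{sec:hb}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
S(c)&g(u)&h(u)&k\\\hline
-c\Lambda_1'(c)&u(1-u)&u&1\\
-\tfrac12c\Lambda_2'(c)&u(1-u)^2&u(1-u)&2\\
\Lambda_1(c)-\Lambda_1(2c)&u(1-u)/(1+u)&\log(1+u)&1
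\end{array}
\]
In every row we have, for $0\le u\le1$,
\begin{equation}\label{eq:gh}
u(1-u)^2\le g(u)\le u(1-u)^k,\qquad u^2(1-u)\le h(u)-g(u)\le2u^2.
\end{equation}
For the third row this follows from $u/(1+u)\le\log(1+u)\le u$ and
$1-u\le1/(1+u)\le1$.

We need the order of a few deterministic sums and one bound on the noise. Both
lemmas are proved in Section~\ref{sec:tech}.

\begin{lem}\label{lem:sums}
Uniformly in $c\in I_n$,
\[
\sum_jw_j^2v_j\asymp\sum_jw_j^2\asymp N,\qquad
N\lesssim\sum_jw_j\le\log\det\Sigma_c\lesssim\tau_nN,\qquad
\frac{r_n^2(c,\eta)}{\sum_jw_j}\to1.
\]
\end{lem}

\begin{lem}\label{lem:noise}
If $\varphi\in C^1[0,1]$ and $\varphi(0)=0$, then
\[
\E\sup_{c\in I_n}\frac1N\Bigl|\sum_j\varphi(w_j)(Z_j^2-1)\Bigr|
\lesssim(\log n)^{-1/(2m)}.
\]
\end{lem}

Let $E_n$ be the event that this supremum is at most $(\log n)^{-1/(4m)}$ for
$\varphi(u)=u^2$ and for the three functions $g$ in the table. It depends on the
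errors only, and $P(E_n)\to1$ by Markov's inequality. The rest of the proof is
deterministic and takes place on $E_n$.

\begin{prop}[Score inequalities]\label{prop:score}
On $E_n$ the following hold for each of the three scores and every $c\in I_n$.
\begin{enumerate}
\item[(i)] Let $f\in\F_n$. If $S(c)\le N$ or $2c\notin I_n$, then
$b^2\lesssim N$, and $f\in B(c)$ for all
$M\ge M_0(m,\underline\delta,\overline\delta,L,\rho,d)$.
\item[(ii)] Let $0<\alpha<km/2$ and
$\|f\|_{n,\alpha}\wedge\|f\|_{n,\alpha,\infty}\le R$. Then
$N\lesssim nN^{-2\alpha}+S(c)^-$.
\end{enumerate}
\end{prop}

\begin{proof}
Expanding $Y_j^2$ gives $S=G+T-V$, where
\[
G=\sum_jg(w_j)f_j^2,\qquad T=2\sum_jg(w_j)f_jZ_j,\qquad
V=\sum_j\bigl[h(w_j)-g(w_j)Z_j^2\bigr].
\]
On $E_n$, replacing every $Z_j^2$ by $1$ changes $V$ and $\sum_jw_j^2Z_j^2$ by
$o(N)$. So \eqref{eq:gh} and Lemma~\ref{lem:sums} give the first two of the
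relations
\begin{equation}\label{eq:VT}
V\asymp N,\qquad\sum_jw_j^2Z_j^2\lesssim N,\qquad|T|\lesssim b\sqrt N.
\end{equation}
The third follows from the second by the Cauchy--Schwarz inequality, because
$0\le g(w_j)\le v_jw_j$.

(i). If $2c\notin I_n$, then $N\ge n/2$ and $b^2\le dn\le2dN$. Suppose instead
that $S(c)\le N$, and let $i=\lceil N\rceil\in[i_0,n]$. By \eqref{eq:wv} we have
$v_j\gtrsim1$ for $j\ge i$ and $w_j\gtrsim1$ for $j\le\rho i$. Hence
\eqref{eq:pt} and \eqref{eq:gh} yield
\[
b^2\le\sum_{j<i}v_j^2f_j^2+L\sum_{i\le j\le\rho i}f_j^2
\lesssim\sum_{j\le\rho i}w_jv_j^2f_j^2\le G.
\]
(This use of the polished tail condition is the opening step in the proof of
\cite[Lemma~13]{SV}.) As $G=S+V-T$, it follows from \eqref{eq:VT} that
$b^2\lesssim N+b\sqrt N$, so that again $b^2\lesssim N$. In both cases
\[
\|\hat f_c-\vec f_n\|\le b+\Bigl(\sum_jw_j^2Z_j^2\Bigr)^{1/2}
\lesssim\sqrt N\lesssim r_n(c,\eta),
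\]
by Lemma~\ref{lem:sums}. The constants depend only on
$m,\underline\delta,\overline\delta,L,\rho,d$.

(ii). Both $G$ and $b^2$ are at most $H=\sum_jv_j^kf_j^2$. As $V=G+T-S$, it
follows from \eqref{eq:VT} that $N\lesssim H+\sqrt{HN}+S^-$, and hence
$N\lesssim H+S^-$. It remains to show that $H\lesssim nN^{-2\alpha}$. If
$\|f\|_{n,\alpha}\le R$, this holds because
$v_j^k\lesssim1\wedge(j/N)^{km}\le(j/N)^{2\alpha}$. If
$\|f\|_{n,\alpha,\infty}\le R$, then, as $0<2\alpha<km$,
\[
H\lesssim nN^{-km}\sum_{j\le N}j^{km-1-2\alpha}+n\sum_{j>N}j^{-1-2\alpha}
\lesssim nN^{-2\alpha}.\qedhere
\]
\end{proof}

In the next two subsections $\hat c_n$ minimizes $\Lambda_k$, for $k=1$ or
$k=2$, and $S(c)=-c\Lambda_k'(c)/k$.

\subsection{Coverage of the empirical Bayes sets}\label{sec:ebcov}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), empirical Bayes]
If $\hat c_n$ is the right endpoint of $I_n$, then $2\hat c_n\notin I_n$.
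Otherwise $\Lambda_k'(\hat c_n)\ge0$, that is, $S(\hat c_n)\le0$. In both cases
Proposition~\ref{prop:score}(i) gives $f\in B(\hat c_n)$ on $E_n$.
\end{proof}

\subsection{Diameter of the empirical Bayes sets}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii), empirical Bayes]
If $\hat c_n$ is the left endpoint of $I_n$, then
$N(\hat c_n)=(\log n)^{1/m}\le\nu_n$. Otherwise $S(\hat c_n)\ge0$, and
Proposition~\ref{prop:score}(ii) gives $N(\hat c_n)\lesssim\nu_n$ on $E_n$. By
Lemma~\ref{lem:sums} the diameter is at most
$2Mr_n(\hat c_n,\eta)/\sqrt n\lesssim\sqrt{\tau_n\nu_n/n}$.
\end{proof}

\section{Hierarchical Bayes}\label{sec:hb}

Let $p$ be the posterior density of $c$ relative to the measure $dc/c$ on
$(0,\infty)$. It vanishes outside $I_n$, and on $I_n$ it is proportional to
$c^{-\kappa}e^{-\beta/c}e^{-\Lambda_1(c)/2}$. The third score, which we use
throughout this section, therefore satisfies
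\begin{equation}\label{eq:ratio}
S(c)=2\log\frac{p(2c)}{p(c)}+2\kappa\log2-\frac\beta c,
\qquad\text{if } c,2c\in I_n.
\end{equation}
The next lemma takes the place of the first-order condition.

\begin{lem}\label{lem:dilation}
Let $a>0$, and let $A\subset I_n$ have posterior probability $q>0$. Then
$p(ac)\le p(c)/q$ for some $c\in A$.
\end{lem}

\begin{proof}
The measure $dc/c$ is invariant under dilation. If there were no such $c$, then
\[
1\ge\int_Ap(ac)\,\frac{dc}c>\frac1q\int_Ap(c)\,\frac{dc}c=1.\qedhere
\]
\end{proof}

\subsection{Coverage of the hierarchical Bayes set}\label{sec:hbcov}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), hierarchical Bayes]
Lemma~\ref{lem:dilation} provides $c\in(\hat c_{1,n},\hat c_{2,n})$ with
$p(2c)\le p(c)/(q_2-q_1)$. If $2c\in I_n$, then \eqref{eq:ratio} bounds $S(c)$
above by a constant, and hence by $(\log n)^{1/m}\le N$. So in any case
Proposition~\ref{prop:score}(i) applies, and
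$f\in B(c)\subset\hat C_{n,\eta,M}$ on $E_n$.
\end{proof}

\subsection{Diameter of the hierarchical Bayes set}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii), hierarchical Bayes]
We first bound the radii of the balls in the union \eqref{eq:sets}. Apply
Lemma~\ref{lem:dilation} with $a=1/2$ and $A=(\hat c_{2,n},n^{m-1}]$, and call
the resulting point $2c$. Thus $2c\in A$ and $p(c)\le p(2c)/(1-q_2)$. If
$c\notin I_n$, then $N(c)<(\log n)^{1/m}$. If $c\in I_n$, then by
\eqref{eq:ratio}
\[
S(c)^-\lesssim1+1/c=1+nN^{-m}\le1+nN^{-2\alpha},
\]
so Proposition~\ref{prop:score}(ii) gives $N\lesssim1+nN^{-2\alpha}$ on $E_n$.
Either way $N(\hat c_{2,n})\le N(2c)\le K_1\nu_n$ for a constant $K_1\ge1$.
Define $c_*$ by $N(c_*)=K_1\nu_n$. Then $\hat c_{2,n}\le c_*$, and
$[c_*,2c_*]\subset I_n$ for large $n$. By Lemma~\ref{lem:sums} all the radii are
$\lesssim\sqrt{\tau_n\nu_n}$.

Next we bound the spread of the centres. Write
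$\Lambda_1(c)=\log\det\Sigma_c+Q(c)$. The first term is positive and increasing
in $c$, while $Q(c)=\sum_jv_j(c)Y_j^2$ is decreasing. For
$\hat c_{1,n}<c\le c_*$ we have $0\le v_j(c)-v_j(c_*)\le1$, and therefore
\begin{equation}\label{eq:centres}
\|\hat f_c-\hat f_{c_*}\|^2=\sum_j\bigl(v_j(c)-v_j(c_*)\bigr)^2Y_j^2
\le Q(c)-Q(c_*)\le Q(\hat c_{1,n})-Q(c_*).
\end{equation}
We bound the right side by the usual device (as in \cite{GGV}) of restricting
the denominator in Bayes's formula:
\[
q_1=\frac{\int_{c\le\hat c_{1,n}}e^{-\Lambda_1(c)/2}\pi(c)\,dc}
{\int_{I_n}e^{-\Lambda_1(c)/2}\pi(c)\,dc}
\le\frac{e^{-Q(\hat c_{1,n})/2}}
{e^{-Q(c_*)/2}\,(\det\Sigma_{2c_*})^{-1/2}\int_{c_*}^{2c_*}\pi(c)\,dc}.
\]
On $I_n$ the density $\pi$ exceeds the untruncated inverse gamma density, so the
last integral is $\gtrsim c_*^{-\kappa}e^{-\beta/c_*}$. Taking logarithms gives
\[
Q(\hat c_{1,n})-Q(c_*)\le\log\det\Sigma_{2c_*}+\frac{2\beta}{c_*}
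+2\kappa\log c_*+O(1)\lesssim\tau_n\nu_n.
\]
Here we used Lemma~\ref{lem:sums}, together with
$1/c_*\le n\nu_n^{-m}\le n\nu_n^{-2\alpha}=\nu_n$ and
$\log c_*\le(m-1)\log n$. By \eqref{eq:centres} and the bound on the radii,
every element of $\hat C_{n,\eta,M}$ is within Euclidean distance
$\lesssim\sqrt{\tau_n\nu_n}$ of $\hat f_{c_*}$. Dividing by $\sqrt n$ finishes
the proof.
\end{proof}

\section{On the case $m=1$}\label{sec:m1}

Lemma~14 of \cite{SV} asserts that the posterior variance $\sum_jw_j$ is of the
order $N$. For $m=1$ this overlooks the harmonic sum $\sum_{j>N}N/j$. The
resulting logarithm is really present in the credible sets.

\begin{prop}\label{prop:m1}
Let $m=1$, $\alpha,M>0$ and $\eta\in(0,1)$. There are functions $f=f^{(n)}$ with
$\|f\|_{n,\alpha}\vee\|f\|_{n,\alpha,\infty}\lesssim1$ such that on $E_n$, for
each of the three methods,
\[
\operatorname{diam}\hat C_{n,\eta,M}\gtrsim
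\sqrt{\log n}\;n^{-\alpha/(1+2\alpha)}.
\]
\end{prop}

\begin{proof}
As $U_n$ is nonsingular, the design points are distinct, and every vector in
$\mathbb R^n$ is of the form $\vec f_n$. Let $J=\lfloor\nu_n\rfloor$, and take
$f_j^2=(J/j)^{1+\alpha}$ for $j\le J$ and $f_j=0$ for $j>J$. Both squared norms
are $\lesssim J^{1+2\alpha}/n\le1$, and
$\sum_jf_j^2\lesssim J^{1+\alpha}=o(n)$. Condition \eqref{eq:pt} holds with
$\rho=2$, $i_0=1$ and $L$ depending on $\alpha$ only. Indeed, its two sums
coincide if $2i>J$, and both are of the order $J^{1+\alpha}i^{-\alpha}$
otherwise.

The arguments in Sections~\ref{sec:ebcov} and~\ref{sec:hbcov} show that
$\hat C_{n,\eta,M}$ contains a ball $B(c)$ with $c$ as in
Proposition~\ref{prop:score}(i). At this $c$ we have, by \eqref{eq:wv},
\[
J-N\le\sum_{j\ge N}f_j^2\lesssim b^2\lesssim N,
\]
so that $N\gtrsim J$. By Lemma~\ref{lem:sums} and \eqref{eq:wv},
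\[
r_n^2(c,\eta)\gtrsim\sum_{j\ge J}w_j\gtrsim\sum_{j=J}^n\frac Jj
\gtrsim\nu_n\log n.
\]
The diameter of $B(c)$ equals $2Mr_n(c,\eta)/\sqrt n$, and the claim follows.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof yields somewhat more than Theorem~\ref{thm:main} states. Since $E_n$
does not involve $f$, one event serves all regression functions and all three
methods at once. Since only the sign of $\Lambda_k'(\hat c_n)$ is used, the
conclusions also hold when $\hat c_n$ is any local minimizer over $I_n$ or any
stationary point in $I_n$. A numerical optimizer therefore need not find the
global minimum.

The paper \cite{SV} contains further results, including oracle inequalities,
posterior contraction rates and extensions to two-dimensional arrays of
eigenvalues. We have not reproved these. Its main theorem turns out not to need
them.

\section{Technical proofs}\label{sec:tech}

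\subsection{Proof of Lemma~\ref{lem:sums}}
By \eqref{eq:wv} we have $\sum_jw_j^2\lesssim N+\sum_{j>N}(N/j)^{2m}\lesssim N$.
Since $N\le n$, at least $N/2-1$ indices $j$ lie in $[N/2,N]$, and for these
$w_j\asymp v_j\asymp1$. Hence
$N\lesssim\sum_jw_j^2v_j\le\sum_jw_j^2\le\sum_jw_j$. Next,
$w_j\le\log(1+c\lambda_j)$ gives
\[
\sum_jw_j\le\log\det\Sigma_c
\le\sum_j\log\bigl(1+\overline\delta(N/j)^m\bigr)
\le N\int_0^{n/N}\log(1+\overline\delta t^{-m})\,dt\lesssim\tau_nN.
\]
Finally, $r_n^2(c,\eta)/\sum_jw_j$ is the $\eta$-quantile of
$\sum_jw_jZ_j^2/\sum_jw_j$. This variable has mean $1$ and variance at most
$2/\sum_jw_j\lesssim(\log n)^{-1/m}$. By Chebyshev's inequality the quantile
tends to $1$, uniformly in $c\in I_n$.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}
We use the standard bound of a supremum by the integral of a derivative. Let
\[
X(c)=\frac1N\sum_j\varphi(w_j)(Z_j^2-1).
\]
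Since $cw_j'=w_j(1-w_j)$ and $cN'=N/m$, the variable $cX'(c)$ has the same form
as $X(c)$, with $\varphi$ replaced by
$\psi(u)=u(1-u)\varphi'(u)-\varphi(u)/m$. Both $|\varphi(u)|$ and $|\psi(u)|$
are $\lesssim u$. Thus $X(c)$ and $cX'(c)$ are centred, with variances
$\lesssim N^{-2}\sum_jw_j^2\lesssim1/N=(cn)^{-1/m}$. With $c_0=\log n/n$ we
obtain
\begin{align*}
\E\sup_{c\in I_n}|X(c)|&\le\E|X(c_0)|+\int_{I_n}\E|X'(c)|\,dc\\
&\lesssim(c_0n)^{-1/(2m)}+\int_{c_0}^\infty(cn)^{-1/(2m)}\,\frac{dc}c.
\end{align*}
The right side equals $(1+2m)(\log n)^{-1/(2m)}$.\qed

\end{document}
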